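# Learning over all convergent coordinatewise optimizers: a converse dissipativity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many optimizers used in machine learning, from Adam to learned recurrent networks, run the same nonlinear filter on every coordinate of the gradient. The available conditions for their convergence are only sufficient. We prove that, on smooth non-convex objectives, one finite-order dissipation inequality for the filter is necessary as well. This yields an unconstrained parametrization of all time-invariant coordinatewise optimizers with a dimension-free square-sum guarantee: each is a linear momentum method in feedback with a nonlinear operator of gain less than one. For filters with fading memory, under mild regularity conditions, no quantitative guarantee needs to be assumed. If such an optimizer merely finds approximate critical points of every $\beta$-smooth function, then for every smaller smoothness constant it does so at the optimal dimension-free rate, and it tolerates gradient errors.

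## I. Introduction

Training a machine learning (ML) model amounts to searching for a critical point of a smooth, non-convex function $f:\mathbb R^d\to\mathbb R$. Since $d$ is large and varies across tasks, practical optimizers are often *coordinatewise*: one causal filter turns the history of each partial derivative into the update of that coordinate. Momentum methods and Adam [2] have this form. So do the recurrent networks introduced in [3] for learning to optimize (L2O).

Control theory certifies linear algorithms through integral quadratic constraints (IQCs) and Zames–Falb multipliers [4]–[6], and some converse results are known. Multiplier tests are lossless against uncertainties that are themselves defined by IQCs [7], even with nonlinear controllers [8]. The adversary in those results is more powerful than the gradient of one fixed function. The closest result to ours is due to Kharitenko and Scherer [9]. They show that the Zames–Falb test is exact for uniform $\ell_2$-stability of a *linear* system when the static nonlinearity may have any dimension.

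Learned optimizers are nonlinear, and their guarantees have come from fall-back mechanisms [10] or bounded deviations from gradient descent [11]. Martin and Furieri [1] asked for a parametrization that excludes no convergent algorithm. They proved that square-sum convergent trajectories are exactly those of gradient descent plus an $\ell_2$ signal, and [12] extends this idea to linear rates. However, the signal that reproduces a given algorithm is built from its trajectory on a given $f$. These results therefore do not determine which feedback laws converge on all objectives.

*Contributions:* We settle this question for coordinatewise, and more generally blockwise, optimizers.

1. For an arbitrary time-invariant filter, a dimension-free square-sum guarantee is equivalent to a finite-order dissipation inequality. We parametrize all filters that satisfy it, independently of $f$ and $d$ (Theorem 1).
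2. For regular filters with fading memory, the same inequality follows from convergence alone, with no rate and no uniformity in $f$ or $d$. The only loss is an arbitrarily small reduction of the smoothness constant (Theorem 2).

The proofs borrow smooth interpolation [13], [14], convexification by shifts and direct sums [7]–[9], symmetrized cycles [15], the homotopy argument of [5], and a game-theoretic factorization of multipliers [16].

*Notation:* $|\cdot|$ is the Euclidean norm. Gradient and update sequences are indexed by $\mathbb N$ and extended by zero to negative times. We write $\|g\|$ for the $\ell_2$ norm and $\|g\|_T^2=\sum_{t\le T}|g_t|^2$. A causal operator $Q$ has *gain at most* $\gamma$ if $\|Q(e)\|_T\le\gamma\|e\|_T$ for all $e$ and $T$. It is *time-invariant* if it commutes with the delay $(e_0,e_1,\dots)\mapsto(0,e_0,e_1,\dots)$, which implies $Q(0)=0$. Positive constants $c,C$ may change from line to line.

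## II. Problem Formulation

Let $\mathcal S_\beta$ be the set of functions, on Euclidean spaces of any finite dimension, that are bounded below and have $\beta$-Lipschitz gradients. We write $\Delta=f(x_0)-\inf f$.

Fix a block size $b$. The coordinatewise case is $b=1$. An *optimizer* is a causal, time-invariant operator $K$ on sequences in $\mathbb R^b$. It need not be continuous or have a finite-dimensional state. On a problem with $N$ blocks, it generates

$$
x_{t+1}=x_t+u_t,\qquad g_t=\nabla f(x_t),\qquad u^i=K(g^i)+v^i,\quad i=1,\dots,N. \tag{1}
$$

Superscripts denote blocks. The signal $v$ is external and may represent implementation errors or the enhancement term of [1]. The function $f$ may couple the blocks arbitrarily.

**Definition 1.** $K$ is *uniformly square-sum convergent* on $\mathcal S_\beta$ if there is a constant $C$ such that

$$
\|g\|^2+\|u\|^2\le C\big(\Delta+\|v\|^2\big) \tag{2}
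$$

for all $N$, all $f\in\mathcal S_\beta$ on $\mathbb R^{Nb}$, all $x_0$, and all $v\in\ell_2$.

The proof of [1, Lemma 1] gives (2) for gradient descent with stepsize below $1/\beta$. For $v=0$, (2) provides an $\epsilon$-critical point within $O(\Delta\epsilon^{-2})$ steps, which is the optimal dimension-free order [17].

Given a distribution of training problems and a performance metric, the L2O problem is

$$
\min_K\ \mathbb E\,[\mathtt{MetaLoss}(f,x)]\quad\text{subject to }K\text{ satisfying Definition 1}. \tag{3}
$$

Its constraint ranges over all smooth functions in all dimensions. We will replace it by an equivalent condition on a single block.

## III. Main Results

We first characterize the feasible set of (3). We then weaken (2) to convergence without a rate. All proofs are in the Appendix.

### A. Learning over all uniformly convergent optimizers

For any sequences $g,u$, with $x_{t+1}=x_t+u_t$, define

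$$
D_\beta(s,t)=\tfrac12\langle g_s+g_t,\,x_s-x_t\rangle+\tfrac1{4\beta}|g_s-g_t|^2-\tfrac\beta4|x_s-x_t|^2 .
$$

This quantity is additive over blocks. Maximizing over $x_s-x_t$ gives

$$
D_\beta(s,t)\le\tfrac1{2\beta}\big(|g_s|^2+|g_t|^2\big). \tag{4}
$$

If $g_s$ and $g_t$ are the gradients of $f\in\mathcal S_\beta$ at $x_s$ and $x_t$, then

$$
D_\beta(s,t)\le f(x_s)-f(x_t). \tag{5}
$$

This is the standard inequality for the convex, $2\beta$-smooth function $f+\frac\beta2|\cdot|^2$ [13].

**Definition 2.** A *multiplier of order $n$* is a family $\lambda_k\ge0$, $0<|k|\le n$, with $\lambda_{-1}>0$ and $\nu:=-\sum_k k\lambda_k>0$. It defines the bounded quadratic form

$$
J(g,u)=\sum_k\lambda_k\sum_{t\in\mathbb Z}D_\beta(t+k,t)
$$

on $\ell_2\times\ell_2$. For $R\in(0,\infty]$, a causal operator $K$ is *$\beta$-certified on range $R$* if there are a multiplier $\lambda$ and $\varepsilon>0$ such that

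$$
K(g)\in\ell_2\quad\text{and}\quad J(g,K(g))\ge\varepsilon\|g\|^2 \tag{6}
$$

for every $\mathbb R^b$-valued $g\in\ell_2$ with $\sup_t|g_t|\le R$. We omit the range when $R=\infty$.

Condition (6) is an open-loop dissipation inequality of Zames–Falb type. No objective function appears in it.

**Lemma 1.** If $K$ is $\beta$-certified on range $R$, then (2) holds for every $f\in\mathcal S_\beta$ whose block gradients are bounded by $R$. The constant depends only on $\beta,\lambda,\varepsilon$. The same is true if the blocks run different causal operators, all certified with the same $\lambda$ and $\varepsilon$.

A certificate must hold for every input, including inputs that no smooth function on $\mathbb R^b$ could produce. One might therefore expect it to exclude many convergent nonlinear optimizers. It excludes none.

**Lemma 2.** If $K$ is uniformly square-sum convergent on $\mathcal S_\beta$, then $K$ is $\beta$-certified.

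It remains to describe the solutions of (6). Let $\xi_t=(g_{t-1},u_{t-1},\dots,g_{t-n},u_{t-n})$. Below, $F\xi_t$ and $H\xi_t$ denote linear combinations of these $2n$ vectors with scalar coefficients.

**Theorem 1.** To each $\beta>0$ and each multiplier $\lambda$ one can associate coefficients $\eta\in\mathbb R$, $\mu>0$ and $F,H\in\mathbb R^{1\times2n}$ such that the following are equivalent for every optimizer $K$.

1. $K$ is uniformly square-sum convergent on $\mathcal S_\beta$.
2. $K$ is $\beta$-certified.
3. For some multiplier $\lambda$ and some causal operator $Q$ of gain less than one, $u=K(g)$ is generated by

$$
u_t=-\eta g_t+F\xi_t+\zeta_t,\qquad \zeta=Q(e),\qquad e_t=\mu g_t+H\xi_t . \tag{7}
$$

As in [1], the update is a baseline plus a learnable term. Here the baseline is a linear momentum method, and one feedback operator $Q$ serves all objectives and all dimensions.

The remaining constraints are easy to remove. All multipliers are obtained from free real parameters by setting

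$$
\lambda_k=\theta_k^2\quad(k\ne-1),\qquad \lambda_{-1}=\exp(\theta_0)+\max\Big\{0,\sum_{k\ne-1}k\theta_k^2\Big\}.
$$

To obtain $Q$, we use an energy budget, as in time-domain passivity control [18]. Take $\gamma\in(0,1)$, let $o_t$ be the output of any causal model, and set

$$
\zeta_t=\text{projection of }o_t\text{ onto }\Big\{\zeta:\ |\zeta|^2\le\gamma^2\|e\|_t^2-\|\zeta\|_{t-1}^2\Big\}. \tag{8}
$$

Rule (8) has gain at most $\gamma$, and it leaves every operator of gain at most $\gamma$ unchanged. Thus (3) becomes an unconstrained problem over $n$, $\theta$, $\gamma$ and the model.

The guarantee (2) holds for every signal $o$, with a constant depending only on $\beta,\lambda,\gamma$. The model may therefore also read losses, iterates, or other blocks without endangering convergence.

### B. The case of convergence without a rate

Definition 1 asks for one constant for all problems. We now assume only that each individual problem is eventually solved.

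**Definition 3.** $K$ is *regular on range $R$* if $K(g)_t=\Phi(g_t,g_{t-1},\dots)$ for a map $\Phi$ on bounded sequences with $\Phi(0)=0$, and the following hold for some $L,\kappa>0$ and $\rho\in(0,1)$.

- **(R1) Fading memory.** $|\Phi(\omega)-\Phi(\omega')|\le L\sum_{j\ge0}\rho^j|\omega_j-\omega'_j|$ whenever all entries have norm at most $R$.
- **(R2) Descent on constant gradients.** $\langle a,\Phi(a,a,\dots)\rangle\le-\kappa|a|^2$ for $|a|\le R$.
- **(R3) Linearization.** As $\alpha\to0^+$, the map $\omega\mapsto\Phi(\alpha\omega)/\alpha$ tends to a linear map, uniformly over $\sup_j|\omega_j|\le1$. If $R=\infty$, this also holds as $\alpha\to\infty$, possibly with another limit.

Adam and RMSprop, with a positive denominator offset and without bias correction, are regular on every finite range. A gradient step plus a contracting, input-Lipschitz recurrent network with bounded output is regular on range $\infty$, provided that the rule vanishes and is differentiable at rest and satisfies (R2).

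**Theorem 2.** Let $K$ be regular on range $R\in(0,\infty]$. Suppose that, with $v=0$,

$$
\inf_t|\nabla f(x_t)|=0 \tag{9}
$$

for every $N$, every bounded $f\in\mathcal S_\beta$ on $\mathbb R^{Nb}$, and every $x_0$. Then $K$ is $\beta'$-certified on range $R$ for every $0<\beta'<\beta$.

The proof turns the failure of all multipliers into a single bounded function, in finite dimension, on which the gradient stays away from zero forever.

Bounded functions in $\mathcal S_\beta$ have bounded gradients. Lemma 1 and Theorem 2 therefore identify the convergence threshold of every optimizer that is regular on all finite ranges, including Adam:

$$
\sup\{\beta:\ \text{(9) always holds}\}=\sup\{\beta:\ K\text{ is }\beta\text{-certified on every finite range}\}.
$$

Below this threshold, convergence brings a rate and robustness with it.

**Corollary 1.** Under the assumptions of Theorem 2, fix $\beta'<\beta$. Let $f\in\mathcal S_{\beta'}$ have block gradients bounded by $R$. Let $v=0$, and feed $K$ with $\nabla f(x_t)+d_t$, whose blocks are also bounded by $R$. Then

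$$
\sum_{t\le T}|\nabla f(x_t)|^2\le C\Big(\Delta+\sum_{t\le T}|d_t|^2\Big),
$$

where $C$ is independent of $N$, $f$, $x_0$, $T$ and the errors. If $R=\infty$, then $K$ has the form (7) with smoothness constant $\beta'$.

With exact gradients, the complexity is thus $O(\Delta\epsilon^{-2})$. For regular optimizers and such objectives, the asymptotic and square-sum notions of convergence in [1, Definition 1] have the same threshold. For unbiased sample gradients of bounded variance and within range, mini-batches of size $O(\epsilon^{-2})$ give a total sample complexity of $O(\epsilon^{-4})$.

## IV. Examples

*The simplest multiplier.* Take $\lambda_{-1}=1$ and all other weights zero. Expanding the squares gives $J=\frac\beta3(\|e\|^2-\|\zeta\|^2)$, where

$$
u_t=-\frac{g_t}{\beta}+\zeta_t,\qquad e_t=\frac{3g_t}{2\beta}-\frac{\zeta_{t-1}}2 .
$$

This family contains all deviation rules $|\zeta_t|\le\gamma|g_t|/\beta$ with $\gamma<1$, of the kind used in [11], because they satisfy $\|e\|_T\ge\|g\|_T/\beta$.

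It is strictly larger. For $Q(e)=-\gamma e$, the steady stepsize on a constant gradient tends to $4/\beta$ as $\gamma\to1$, twice the limit of those rules. No regular certified optimizer exceeds this value. Indeed, on long constant inputs $a\ne0$ with steady update $u$, (6) gives $\nu|a||u|>\frac\beta4|u|^2\sum_kk^2\lambda_k\ge\frac{\beta\nu}4|u|^2$.

*Higher orders are needed.* The order in Theorem 1 cannot be fixed in advance.

**Proposition 1.** For every $n$ and $\beta$, some linear coordinatewise optimizer is uniformly square-sum convergent on $\mathcal S_\beta$ but is not $\beta$-certified by any multiplier of order $n$.

*Fading memory is needed in Theorem 2.* AdaGrad with a positive offset satisfies (9) for every $\beta$ [19]. On $\ell_2$ inputs scaled to zero, it tends to gradient descent with a fixed stepsize $\eta_0$. A certificate would pass to this limit. By Lemma 1, none exists when $\beta\eta_0>2$.

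## V. Conclusion

For coordinatewise optimizers on smooth non-convex problems, dissipativity characterizes convergence and leads to a complete parametrization by feedback laws.

The results have three limits. Theorem 2 says nothing at the threshold itself, and it gives no bound on the order of the multiplier or on the constant in (2). The necessity statements do not cover schedules or features shared across all blocks. The function class is all of $\mathcal S_\beta$, so convex objectives, on which more optimizers converge, require a separate analysis.

## Appendix

We need a version of smooth interpolation [13], [14] for infinitely many points.

**Lemma 3.** Let $(x_t,g_t,f_t)$ be finitely or countably many triples, with $g_t$ and $f_t$ bounded and $D_\beta(s,t)\le f_s-f_t$ for all $s,t$. Then some bounded $f\in\mathcal S_\beta$ satisfies $f(x_t)=f_t$, $\nabla f(x_t)=g_t$, and $\inf f\ge\inf_t\big(f_t-|g_t|^2/(2\beta)\big)$.

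*Proof.* Put $q_t=x_t-g_t/\beta$ and $h_t=f_t-|g_t|^2/(2\beta)$. Expanding shows that the hypothesis is equivalent to

$$
h_s\ge h_t+\langle g_t,q_s-q_t\rangle-\tfrac\beta4|q_s-q_t|^2 .
$$

Define

$$
h(q)=\max\Big\{\inf_th_t,\ \sup_t\big[h_t+\langle g_t,q-q_t\rangle-\tfrac\beta4|q-q_t|^2\big]\Big\},\qquad f(x)=\inf_q\Big[h(q)+\tfrac\beta2|x-q|^2\Big].
$$

Then $h$ is bounded, $h(q_t)=h_t$, and $h+\frac\beta4|\cdot|^2$ is convex. Hence $f$ is bounded and $f\ge\inf_th_t$.

The function $f-\frac\beta2|\cdot|^2$ is concave. The function

$$
f(x)+\tfrac\beta2|x|^2=\inf_q\big[h(q)+\tfrac\beta4|q|^2+\tfrac\beta4|q-2x|^2\big]
$$

is convex. Therefore $f\in\mathcal S_\beta$.

Finally, $h(q)+\frac\beta2|x_t-q|^2\ge f_t+\frac\beta4|q-q_t|^2$, with equality at $q=q_t$. Thus $f(x_t)=f_t$. The quadratic $h_t+\frac\beta2|\cdot-q_t|^2$ touches $f$ from above at $x_t$, so $\nabla f(x_t)=g_t$. ∎

If the positions $x_t$ are generated from the vectors $g_t$ by the update in (1), induction on $t$ shows that these data are the actual run of the optimizer on $f$.

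### Proof of Lemma 1

Since $\lambda_{-1}>0$, we have $J(g,u)\le C\|g\|^2-c\|u\|^2$. By (6) and causality, $\|K(g)\|_T\le C\|g\|_T$ on range $R$.

Consider a run, and put $E_T=\|g\|_T^2+\|u\|_T^2$ and $f_t=f(x_t)$. For $T\ge n$, let $\tilde g$ equal $g$ on $[0,T]$ and zero elsewhere, and let $\tilde u^i=K(\tilde g^i)+v^i$. Then $\tilde u=u$ on $[0,T]$. Summing (6) over the blocks and using Young's inequality gives

$$
cE_T\le J(\tilde g,\tilde u)+C\|v\|^2 .
$$

We bound the terms of $J$ by (5) when both times lie in $[0,T]$, and by (4) otherwise. For lag $k$, the terms of the first kind telescope to

$$
\operatorname{sign}(k)\sum_{0\le j<|k|}(f_{T-j}-f_j).
$$

The bounds of the second kind involve only gradients within $n$ steps of the endpoints. Since $|f_{t+1}-f_t|\le C(|g_t|^2+|u_t|^2)$, we obtain

$$
J(\tilde g,\tilde u)\le\nu(f_0-f_T)+C(E_n+E_T-E_{T-n}).
$$

Moreover, $E_n\le C(\Delta+\|v\|^2)$. This follows from $|g_0|^2\le2\beta\Delta$, from $|g_{t+1}|\le|g_t|+\beta|u_t|$, and from the gain bound. Hence

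$$
E_T\le B+C_2(E_T-E_{T-n}),\qquad B=C_1(\Delta+\|v\|^2),
$$

where $C_1$ and $C_2>1$ depend only on $\beta,\lambda,\varepsilon$. Equivalently,

$$
E_T-B\ge\frac{C_2}{C_2-1}\,(E_{T-n}-B).
$$

If $E_T$ ever exceeds $B$, it therefore grows exponentially. When $\nabla f$ is bounded, $E_T=O(T)$, so $E_T\le B$ for all $T$. This covers finite $R$.

For $R=\infty$, fix $T$ and apply Lemma 3 to the data at times $0,\dots,T$. The resulting function has bounded gradient, the same run up to time $T$, and no larger $\Delta$. Thus again $E_T\le B$. The argument never uses that the blocks run the same operator. ∎

### Proof of Lemma 2

A block with zero gradient is moved only by $v$. If its position is $y_t$, it contributes $-\frac\beta4|y_s-y_t|^2$ to $D_\beta(s,t)$. We call it a *slack block* and always push it in one fixed direction.

*Finite gain.* Take any single-block input $g$ on $[0,T]$. Add a slack block with step lengths $\sqrt2(|g_t|+|g_{t+1}|)/\beta$ for $t<T$. By (4), the combined data satisfy Lemma 3 with $f_t=0$. The resulting run has $\Delta+\|v\|^2\le C\|g\|_T^2$. So (2) gives $\|K(g)\|_T\le C\|g\|_T$.

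*Separation.* For $g\in\ell_2$, let $\sigma_k(g)=\sum_tD_\beta(t+k,t)$, evaluated on $(g,K(g))$. Let $\mathcal C_n$ be the convex hull of the vectors $(\sigma_k(g)/\|g\|^2)_{0<|k|\le n}$ over $g\ne0$. Consider the open convex set

$$
\mathcal O_n=\{\sigma:\ \text{for some }r\ge0,\ \ \sigma_k<rk+1/n\ \text{ for all }0<|k|\le n\}.
$$

Suppose these sets are disjoint. Then some $\lambda\ne0$ satisfies $\inf_{\mathcal C_n}\langle\lambda,\cdot\rangle\ge\sup_{\mathcal O_n}\langle\lambda,\cdot\rangle$. Finiteness of the supremum forces $\lambda\ge0$ and $\sum_kk\lambda_k\le0$, and the supremum equals $\sum_k\lambda_k/n>0$. Since $|\sigma_{-1}(g)|\le C\|g\|^2$, a small increase of $\lambda_{-1}$ gives a certificate.

*The sets are disjoint for large $n$.* Suppose they meet. By openness, we can stack finitely many inputs, with repetitions, into a multi-block input $\tilde g$ such that

$$
\sigma_k(\tilde g)<(rk+1/n)E\quad(0<|k|\le n),\qquad E=\|\tilde g\|^2>0 .
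$$

The case $k=-1$ bounds $r$ independently of $n$.

Stack $T$ copies of $\tilde g$, delayed by $0,\dots,T-1$, and assign the values $f_t=rEt$ for $0\le t\le T$. The stacked gradient satisfies $|g_t|^2\le E$. By time invariance, its $D_\beta(t+k,t)$ is the partial sum of the series $\sigma_k(\tilde g)$ over the indices in $(t-T,t]$. Hence there is $T_0$, independent of $T$, such that

$$
|g_t|^2\ge E/2,\qquad D_\beta(t+k,t)-rEk\le E/n\qquad(T_0\le t\le T-T_0,\ |k|\le n).
$$

For all other pairs, (4) gives $D_\beta(t+k,t)-rEk\le CE|k|$, with $C$ independent of $n$.

Add a slack block whose squared step length is $C_1E/n$ for $T_0\le t<T-T_0$, and $C_1nE$ for the other $t<T$. Its contribution is at most $-\frac\beta4C_1Ek^2/n$ for every pair. It is at most $-\frac\beta4C_1nE$ when $k\ne0$ and $t\notin[T_0,T-T_0]$. For a sufficiently large $C_1$, independent of $n$ and $T$, all hypotheses of Lemma 3 hold.

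The resulting function has $\Delta\le E/(2\beta)$, so (2) yields

$$
(T-2T_0)\frac E2\le C\Big(\frac E{2\beta}+\frac{C_1TE}n+2T_0C_1nE\Big).
$$

Letting $T\to\infty$ gives $n\le2CC_1$. The sets are therefore disjoint for larger $n$. ∎

### Proof of Theorem 1

Lemmas 1 and 2 give $1\Leftrightarrow2$. For $2\Leftrightarrow3$, fix a multiplier $\lambda$.

*Factorization.* Since $J$ is a sum over scalar components, we may construct the coefficients for scalar signals. Let $(\partial g)_t=g_t-g_{t-1}$. For lag $k$, the inner products in $J$ sum to $k\langle g,u\rangle+O(\|\partial g\|\|u\|)$. The term $\lambda_{-1}\|\partial g\|^2/(4\beta)$ absorbs the errors, and so

$$
J(g,u)\ge-\nu\langle g,u\rangle-C\|u\|^2 .
$$

For a small $\delta>0$, put $w=u+\delta g$ and $\tilde J(g,w)=J(g,w-\delta g)$. Then $\tilde J$ is strongly convex in $g$ and strongly concave in $w$, and

$$
c\|g\|^2-C\|w\|^2\le\tilde J(g,w)\le C\|g\|^2-c\|w\|^2. \tag{10}
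$$

Group the terms by their later time to write $\tilde J=\sum_{t\ge0}s(\xi_t,y_t)$, with $y_t=(g_t,w_t)$ and $s$ quadratic. For an arbitrary initial state $\xi$, this sum is still strongly convex-concave. By the Lax–Milgram theorem, it has a unique stationary point in $\ell_2$, which is a saddle point and is linear in $\xi$. Let $V(\xi)$ be its value and $\Theta\xi$ its first entry.

The tail of a stationary point is stationary for the successor state. Thus the feedback $y=\Theta\xi$ generates the saddle trajectory. All these trajectories lie in $\ell_2$, so this finite-dimensional closed loop is stable.

Write $\xi^+$ for the successor of $\xi$ under input $y$. The quadratic function $s(\xi,y)+V(\xi^+)-V(\xi)$ vanishes at $y=\Theta\xi$, together with its $y$-gradient. It therefore equals $z^\top Mz$, where $z=y-\Theta\xi$ and $M$ is a symmetric $2\times2$ matrix.

Summing from $\xi_0=0$ shows that $\sum_{t\le T}z_t^\top Mz_t$ is the saddle value of $\tilde J$ over all continuations after time $T$. Testing the continuations $w=0$ and $g=0$ in (10) gives

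$$
c\|g\|_T^2-C\|w\|_T^2\le\sum_{t\le T}z_t^\top Mz_t\le C\|g\|_T^2-c\|w\|_T^2. \tag{11}
$$

For $T=0$, this shows $M_{11}>0>M_{22}$. Put $h=-M_{22}$ and complete the square:

$$
z^\top Mz=h(e^2-\zeta^2),\qquad \zeta=z_2-\frac{M_{12}}hz_1,\qquad e=\frac{\sqrt{hM_{11}+M_{12}^2}}{h}\,z_1 .
$$

These relations have the form (7) and define $\eta,\mu,F,H$. For $\ell_2$ signals, stability of the closed loop gives

$$
J(g,u)=h\big(\|e\|^2-\|\zeta\|^2\big),\qquad\|g\|\le C\big(\|e\|+\|\zeta\|\big). \tag{12}
$$

Because $e_t$ equals $\mu g_t$ plus past terms, (7) is a bijection between causal operators $K$ and causal operators $Q$.

*$3\Rightarrow2$.* Let $Q$ have gain at most $\gamma<1$. The middle term in (11) is nonnegative, so $\|w\|_T\le C\|g\|_T$. For $g\in\ell_2$, all signals lie in $\ell_2$, and (12) gives

$$
J\ge h(1-\gamma^2)\|e\|^2\ge\varepsilon\|g\|^2 .
$$

Here $\varepsilon$ depends only on $\beta,\lambda,\gamma$. This step does not use time invariance, so it also covers (8) for an arbitrary signal $o$.

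*$2\Rightarrow3$.* The operator $W(g)=K(g)+\delta g$ has finite gain. By concavity in $w$, there is $\varepsilon_1>0$ with $\tilde J(g,\theta W(g))\ge\varepsilon_1\|g\|^2$ for all $\theta\in[0,1]$ and $g\in\ell_2$.

Let $\mathcal E_\theta(g)$ be the signal $e$ of the pair $(g,\theta W(g))$. The operator $\mathcal E_\theta$ has a causal inverse. Call $\theta$ *good* if, for some constant $C$,

$$
\|g\|_T\le C\|\mathcal E_\theta(g)\|_T\quad\text{for all }g\text{ and }T .
$$

By (11), $\theta=0$ is good.

For any good $\theta$, one may take $C=\sqrt{h/\varepsilon_1}$. Indeed, truncate $\mathcal E_\theta(g)$ after time $T$ and let $g'$ be its preimage. Then $g'\in\ell_2$, it agrees with $g$ up to time $T$, and (12) gives $\varepsilon_1\|g'\|^2\le h\|\mathcal E_\theta(g)\|_T^2$.

We also have $\|\mathcal E_\theta(g)-\mathcal E_{\theta'}(g)\|_T\le C|\theta-\theta'|\,\|g\|_T$. Thus every $\theta'$ within a fixed distance of a good value is good, and so $\theta=1$ is good. Consequently, each $e\in\ell_2$ comes from some $g\in\ell_2$, and

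$$
h\big(\|e\|^2-\|Q(e)\|^2\big)\ge\varepsilon\|g\|^2\ge c\|e\|^2 .
$$

By causality, $Q$ has gain less than one. ∎

### Proof of Theorem 2

Suppose that $K$ is not $\beta'$-certified on range $R$. We construct a run that violates (9). Fix $a\in\mathbb R^b$ with $0<|a|\le R$.

**Step 1: periodic inputs.** For a periodic $g:\mathbb Z\to\mathbb R^b$ bounded by $R$, let $u_t=\Phi(g_t,g_{t-1},\dots)$ and $x_{t+1}=x_t+u_t$. Averaging over one period, define for $k\ge1$

$$
\begin{aligned}
E&=\operatorname{avg}|g_t|^2, & P_k&=\operatorname{avg}\tfrac12\langle g_{t+k}+g_t,\,x_{t+k}-x_t\rangle,\\
G_k&=\operatorname{avg}|g_{t+k}-g_t|^2, & X_k&=\operatorname{avg}|x_{t+k}-x_t|^2 .
\end{aligned}
$$

A *mixture* is a finite family of such inputs with positive weights. Its statistics $E,P_k,G_k,X_k$ are the weighted sums. Put

$$
M_k^\beta=|P_k|+\frac{G_k}{4\beta}-\frac\beta4X_k .
$$

This is the larger of the weighted averages of $D_\beta(t+k,t)$ and $D_\beta(t-k,t)$. By (R1) and (4),

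$$
|P_k|+G_k+X_k\le Ck^2E,\qquad M_k^\beta\le E/\beta. \tag{13}
$$

We claim that, for every $n$, some mixture with $E=1$ has $M_k^{\beta'}<1/n$ for all $k\le n$. Otherwise, separation gives $\lambda\ge0$ and $\varepsilon>0$ with

$$
\sum_{0<|k|\le n}\lambda_k\operatorname{avg}D_{\beta'}(t+k,t)\ge\varepsilon E
$$

on all periodic inputs. The constant input $a$ and (R2) force $\nu>0$. By (13), we can also arrange $\lambda_{-1}>0$. Periodizing a finitely supported input with growing period gives (6) for that input, by (R1). Continuity extends (6) to $\ell_2$, contrary to our assumption.

Pass to a subsequence of these mixtures along which all statistics converge, and mark the limits by stars. Then $M_k^{\beta'*}\le0$ for all $k$. Hence

$$
G_k^*\le\beta'^2X_k^*,\qquad M_k^{\beta*}\le-\tfrac{\beta-\beta'}4X_k^* . \tag{14}
$$

**Step 2: strict inequalities at every lag.** We find a mixture with $E>0$ that has one of two properties:

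- **(A)** $M_k^\beta\le-ck^2$ for all $k\ge1$.
- **(B)** For some $p$, all its inputs are $p$-periodic, $X_p=0$, and $M_k^\beta<0$ for $1\le k<p$.

*Case 1: $X_k^*>0$ for all $k$.* Let $u_a=\Phi(a,a,\dots)$, which is nonzero by (R2). Adding the constant input $a$ with weight $\theta$ increases $M_k^\beta$ by at most $\theta m_k$, where

$$
m_k=k|a||u_a|-\tfrac\beta4k^2|u_a|^2 .
$$

Only finitely many $m_k$ are nonnegative. By (14), we can fix $\theta>0$ with $M_k^{\beta*}+\theta m_k<0$ for all $k$. Choose $k_1$ such that $1/\beta+\theta m_k\le-ck^2$ for $k\ge k_1$. Then take a mixture far enough along the subsequence that $M_k^\beta+\theta m_k<0$ for $k<k_1$. By (13), adding the constant input gives (A).

*Case 2: $X_p^*=0$ for a least $p$.* By (14), $G_p^*=0$.

We first reduce to $p$-periodic inputs. For an input $g$ and a time $t$, let $g^{[t]}$ be the $p$-periodic sequence that agrees with $g$ on $[t,t+p)$. For fixed $j\in\mathbb Z$, the difference $g_{t+j}-g^{[t]}_{t+j}$ is a sum of at most $|j|$ increments of lag $p$. Its root mean square over $t$ is therefore at most $|j|\sqrt{G_p}$. By (R1), the corresponding updates differ by at most $C\sqrt{G_p}$ in root mean square, for $0\le j<2p$.

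Replace each $g$ by the uniform mixture of the $g^{[t]}$. This preserves $E$. By Cauchy–Schwarz, it changes the statistics of lags $k\le p$ by at most $C\sqrt{EG_p}$, which tends to zero along the subsequence.

Let $\mathcal Z$ be the bounded set of vectors $(P_k,G_k,X_k)_{k\le p}/E$ of nonzero $p$-periodic inputs. We have shown that the starred vector lies in the closed convex hull of $\mathcal Z$. It is thus a finite convex combination of points of $\overline{\mathcal Z}$. Since $X_p\ge0$, each of these points has $X_p=0$.

We next show that each such point is a limit of points of $\mathcal Z$ with $X_p=0$ exactly. Approach it by inputs $\alpha_m\hat g^m$, where $\hat g^m$ has unit mean square, $\hat g^m\to\hat g$, and $\alpha_m\to\alpha\in[0,\infty]$. If $0<\alpha<\infty$, the input $\alpha\hat g$ works, by continuity.

Otherwise (R3) applies; note that $\alpha=\infty$ requires $R=\infty$. For $y\in\mathbb R^b$ with $|y|\le1$, let $\Psi_m(y)$ be the mean update of the input $\alpha_m(\hat g^m+y)$, divided by $\alpha_m$. We have $\Psi_m(0)\to0$, because the normalized $X_p$ tends to zero. By (R3), $\Psi_m$ therefore converges uniformly to a linear map $A$. By (R2), $\langle y,Ay\rangle\le-\kappa|y|^2$.

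On any fixed small sphere, $\langle y,\Psi_m(y)\rangle<0$ for large $m$. Brouwer's theorem then gives zeros $y_m$ of $\Psi_m$ with $y_m\to0$. The inputs $\alpha_m(\hat g^m+y_m)$ have $X_p=0$ and the same limiting normalized statistics.

By (14) and the minimality of $p$, we have $M_k^{\beta*}<0$ for $k<p$. Sufficiently close approximations therefore give (B).

**Step 3: a steady trajectory in finite dimension.** By (13), both properties survive small changes of the weights. After scaling, we may take integer weights. Choose a common period, equal to $p$ in case (B). Stack all time shifts of every input over this period, each repeated according to its weight.

We obtain a periodic gradient sequence $\bar g_t$ of constant nonzero norm, with steady positions $\bar x_t$. Its $D_\beta(t+k,t)$ does not depend on $t$ and is a fixed positive multiple of the mixture's average. Thus:

- In case (A), $D_\beta(s,t)\le-c(s-t)^2$.
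- In case (B), $\bar g$ and $\bar x$ are $p$-periodic, and $D_\beta(s,t)\le-c$ unless $s\equiv t\pmod p$.

**Step 4: starting from rest.** The optimizer begins with an empty history, so the transient must also be interpolated.

*An auxiliary block.* Feed one block with the gradients $\alpha_ta$, where now $\alpha_t=(1-\delta)^{\max\{t-T_1,0\}}$. Let $y_t$ be its position and $l_t=\langle a,y_t\rangle$. By (R1), its update differs from $\Phi(\alpha_ta,\alpha_ta,\dots)$ by at most

$$
L|a|\alpha_t\Big[\sum_{j\ge0}\rho^j\big((1-\delta)^{-j}-1\big)+\frac{\rho^{t+1}}{1-\rho}\Big].
$$

Choose a small $\delta\le\kappa\beta/4$ and a large $T_0$, both independent of $T_1$. Then (R2) gives

$$
l_{t+1}-l_t\le-\tfrac\kappa2|a|^2\alpha_t\qquad(t\ge T_0).
$$

Fix $T_1\ge T_0$ so large that $l_{T_1}<l_t$ for all $t<T_1$. From $T_1$ on, $l_t$ decreases strictly. It has a finite limit $l_\infty$, since the updates are $O(\alpha_t)$.

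Define $\psi'$ by $\psi'(l_t)=\alpha_t$ for $t\ge T_1$, with linear interpolation in between. Set $\psi'=1$ above $l_{T_1}$ and $\psi'=0$ on $(-\infty,l_\infty]$. The function $y\mapsto\psi(\langle a,y\rangle)$ has gradient $\alpha_ta$ at $y_t$, and its smoothness constant is at most $2\delta/\kappa\le\beta/2$. Applying (5) with $\beta/2$ shows that this block satisfies

$$
D_\beta(s,t)-\big(\psi(l_s)-\psi(l_t)\big)\le-\tfrac\beta8|y_s-y_t|^2 . \tag{15}
$$

*The main blocks.* Feed them with $g_t=0$ for $t<T_1$ and $g_t=\bar g_t$ for $t\ge T_1$. By (R1), their updates approach the steady ones exponentially fast. We can thus choose their initial position so that $z_t=x_t-\bar x_t\to0$. Assign the values $\varphi_t=\langle g_t,z_t\rangle$, and consider the excess

$$
D_\beta(s,t)-(\varphi_s-\varphi_t).
$$

By (4), it is bounded above. It vanishes when $s,t<T_1$. It is also nonpositive when $s,t\ge T_2$, for a sufficiently large $T_2>T_1$:

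- For $s\ne t$ in case (A), and $s\not\equiv t\pmod p$ in case (B), Step 3 leaves a margin. The perturbation is $O\big((|z_s|+|z_t|)(1+|\bar x_s-\bar x_t|)\big)$, which is eventually smaller than that margin.
- For $s\equiv t\pmod p$ in case (B), the excess equals $-\frac\beta4|z_s-z_t|^2$.

*Combining the blocks.* Every remaining pair $s\ne t$ has $\min\{s,t\}<T_2$ and $\max\{s,t\}\ge T_1$. On these pairs, $|l_s-l_t|$ is bounded below by a positive constant. By (15), finitely many copies of the auxiliary block make the total excess nonpositive for all $s,t$.

All gradients and assigned values are bounded. Lemma 3 gives a bounded $f\in\mathcal S_\beta$, in finite dimension, on which these data are a run of $K$ with $v=0$. Along this run, $|\nabla f(x_t)|\ge\min\{|a|,|\bar g_0|\}>0$ for all $t$. This contradicts (9). ∎

### Proof of Corollary 1

Up to time $T$, the perturbed run coincides with (1) for $v^i=K(g^i+d^i)-K(g^i)$. Set $v_t=0$ for $t>T$. By (R1) and Young's convolution inequality, $\|v\|\le\frac L{1-\rho}\|d\|_T$. Theorem 2 and Lemma 1 give the bound. For $R=\infty$, Theorem 1 gives (7). ∎

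### Proof of Proposition 1

Fix a frequency $\vartheta$ with $\vartheta/\pi$ irrational. Suppose a stable linear optimizer responds to $g_t=\cos\vartheta t$ with steady position $x_t=\operatorname{Re}(Ze^{\mathrm i\vartheta t})$. Then

$$
\operatorname{avg}D_\beta(t+k,t)=-\tfrac12\operatorname{Im}Z\,\sin k\vartheta+\frac{1-\beta^2|Z|^2}{4\beta}\,(1-\cos k\vartheta).
$$

Applied to long truncations of this input, (6) requires

$$
\beta^2|Z|^2+2\beta\tau_\lambda\operatorname{Im}Z<1,\qquad\tau_\lambda=\frac{\sum_k\lambda_k\sin k\vartheta}{\sum_k\lambda_k(1-\cos k\vartheta)} . \tag{16}
$$

Multipliers of order $n$ have $|\tau_\lambda|\le\tau_n:=\max_{1\le k\le n}|\cot(k\vartheta/2)|$. Since $|\cot(m\vartheta/2)|$ is unbounded in $m$, some multiplier $\lambda$ supported on two lags $-1$ and $-m$ has $|\tau_\lambda|>\tau_n$. There is then a purely imaginary $Z_0$ that satisfies (16) for this $\lambda$, and for which

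$$
\beta^2|Z_0|^2-2\beta\tau_n|\operatorname{Im}Z_0|>1 . \tag{17}
$$

For this $\lambda$, the ratio of the complex amplitudes of $\zeta$ and $e$ is an invertible Möbius function of $Z$. By (12) and (16), its value at $Z_0$ has modulus less than one.

Approximate that value by $\gamma e^{-\mathrm ij\vartheta}$, with $0\le\gamma<1$ and $j\in\mathbb N$, and take $Q(e)_t=\gamma e_{t-j}$ in (7). The resulting linear optimizer is uniformly square-sum convergent by Theorem 1. Its response $Z$ is close to $Z_0$, so it satisfies (17). It therefore violates (16) for every multiplier of order $n$. ∎
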